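# Regularity of total variation and phase field reconstructions for a quasilinear Maxwell system with magnetic saturation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The total variation and phase field regularisations for reconstructing a ferromagnetic region in three-dimensional quasilinear magnetostatics are considered. The unknown set enters the principal coefficient, and the material contrast is arbitrary. We assume that the reluctivity tends to its vacuum value at high fields, that the domain is of class $C^3$, and that the current lies in $L^3$. For each fixed regularisation parameter, every total variation minimiser is shown to have a $C^{1,\beta}$ interface without singular points, up to the boundary of the domain. Along subsequences, the superlevel sets of phase field minimisers converge in $C^1$ to such a set, and eventually have exactly its topology. For interior measurements and slightly more regular data, the interface is of class $C^2$ inside the domain and satisfies a pointwise optimality condition. For linear materials, which do not saturate, and interior measurements in $L^3$, we obtain interior regularity outside a closed set of dimension less than two.

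**Key words.** Inverse problem, quasilinear magnetostatics, magnetic saturation, total variation, phase field regularisation, free interface regularity.

**AMS subject classification.** 35R35, 35Q60, 35R30, 49Q20, 49N60

## 1 Introduction

Consider a bounded domain $\Omega\subset\mathbb R^3$ in which an unknown region $E$ is ferromagnetic and the remainder is nonmagnetic. Let $\nu_0$ be the vacuum reluctivity and $\nu_1(|\boldsymbol B|)$ the reluctivity of the ferromagnet at magnetic induction $\boldsymbol B$. With $u=\chi_E$ and

$$\boldsymbol M(\xi):=(\nu_0-\nu_1(|\xi|))\xi,\qquad \boldsymbol{\mathcal F}(u,\xi):=\nu_0\xi-u\boldsymbol M(\xi),$$

the vector potential $\boldsymbol y=\boldsymbol y_u$ generated by a current density $\boldsymbol J$ solves

$$\operatorname{curl}\boldsymbol{\mathcal F}(u,\operatorname{curl}\boldsymbol y)=\boldsymbol J,\quad \operatorname{div}\boldsymbol y=0\ \text{ in }\Omega,\qquad \boldsymbol y\times\boldsymbol n_\Omega=\boldsymbol 0\ \text{ on }\partial\Omega. \tag{1.1}$$

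A candidate $u$ is compared with a measurement through a misfit $J_f$. The main example is

$$J_f(u)=\tfrac12\|\boldsymbol y_u-\boldsymbol y_m\|_{L^2(D)}^2,\qquad D\subset\Omega\text{ open},\quad \boldsymbol y_m\in L^2(D). \tag{1.2}$$

Lam and Yousept [24] proposed to reconstruct $E$ from either of the problems

$$\min_{v\in BV(\Omega,\{0,1\})}J_0(v):=J_f(v)+\alpha\,TV(v), \tag{TVIP}$$

$$\min_{v\in H^1(\Omega;[0,1])}J_\varepsilon(v):=J_f(v)+\alpha E_\varepsilon(v). \tag{PFIP}$$

Here $\alpha,\varepsilon>0$ and

$$E_\varepsilon(v):=\gamma\int_\Omega\frac\varepsilon2|\nabla v|^2+\frac1\varepsilon\Psi(v)\,dx,\qquad \Psi(t)=\tfrac12t(1-t),\quad\gamma=\tfrac8\pi .$$

They proved that minimisers exist, and that those of PFIP subconverge in $L^1(\Omega)$ to those of TVIP. Phase field methods of this kind are widely used in coefficient identification and structural optimisation [4, 5, 11].

These results leave open what a reconstruction looks like. A set of finite perimeter may have infinitely many components and a topological boundary of positive volume. Indeed, a Lipschitz interface is an additional hypothesis in [24, Rmk. 6.3]. Likewise, convergence in $L^1(\Omega)$ does not exclude spurious droplets, holes or handles in the phase field for every $\varepsilon$. This matters when the phase field is used to initialise a sharp interface method, as in [22].

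The difficulty is that $u$ enters the principal coefficient. Changing $u$ in a ball $B_r$ changes the perimeter by about $r^2$. It changes the misfit by about $\|\boldsymbol B\|_{L^2(B_r)}\|\boldsymbol Q\|_{L^2(B_r)}$, where $\boldsymbol Q$ is an adjoint field. For measurable coefficients each factor is in general only $O(r^{1/2+\sigma})$, with $\sigma>0$ small at high contrast. The misfit can therefore dominate the perimeter at small scales.

Our starting point is that magnetic saturation, $\nu_1(t)\to\nu_0$ as $t\to\infty$, removes this obstruction. This condition is already among the standing assumptions of [24]. It improves the first factor to almost $r^{3/2}$, for every measurable $u$. Any positive $\sigma$ in the second factor then suffices. For a $C^3$ domain, $\boldsymbol J\in L^3(\Omega)$ and fixed $\alpha$, we obtain three main results, with no restriction on the contrast.

- Every minimiser of TVIP has a $C^{1,\beta}$ interface in $\overline\Omega$, with no singular points. Each component of either material contains a ball whose radius is bounded below by a power of $\alpha$ when $\alpha\le1$ (Theorem 5.1).
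- For small $\varepsilon$, every thresholded minimiser of PFIP is the image of a minimiser of TVIP under a diffeomorphism of $\overline\Omega$ that is $C^1$-close to the identity (Theorem 6.3 and Corollary 6.4).
- For the misfit (1.2), with $\nu_1\in C^2$ and $\boldsymbol J,\boldsymbol y_m\in L^p$ for some $p>3$, the interface is $C^2$ in $\Omega$. Its mean curvature is given pointwise by one-sided traces of the state and the adjoint (Theorem 7.1).

The first two results also cover boundary and induction measurements with slightly more integrable data (Remark 3.1). For a linear material and the misfit (1.2) with $\boldsymbol y_m\in L^3(D)$, we prove partial regularity (Theorem 5.2). We do not address identifiability, rates of convergence in $\varepsilon$, or stationary points that are not local minimisers.

The closest earlier work concerns the sum of a perimeter and a two-phase Dirichlet energy, studied by Ambrosio and Buttazzo [1] and Lin [25]. There the interface is known to be regular outside a singular set of codimension greater than one [12, 17]. That set is empty in low dimensions if the contrast is small [16]. Nonlinear and nonlocal variants are treated in [8, 13]. In these works the field energy is part of the minimised functional, and minimality bounds it in small balls. A data misfit provides no such bound. Regularity is also known when the set enters through a Dirichlet condition [14], and geometric convergence is known for convex total variation regularisation of linear operators [23]. For the uncoupled Ginzburg–Landau energy, convergence and regularity of level sets go back to [6, 7, 29]. We are not aware of an earlier interface regularity theorem, or $C^1$ convergence theorem, for a data misfit with the unknown set in the principal coefficient.

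Section 2 collects known results, and Section 3 proves the key estimate for the forward model. Section 4 derives a flatness estimate that is uniform in $\varepsilon\ge0$. It is applied to TVIP and PFIP in Sections 5 and 6. Section 7 contains the first-order analysis, which uses a transmission estimate proved in the appendix.

## 2 Preliminaries

### 2.1 Function spaces for electromagnetic problems

Let $\Omega$ have a connected boundary of class $C^3$, and write $(\cdot,\cdot)$ for the product in $L^2(\Omega)$. Let $\boldsymbol Z$ be the space of divergence-free fields in $\boldsymbol H_0(\mathrm{curl})$, and set $\boldsymbol X:=\operatorname{curl}\boldsymbol Z=\operatorname{curl}\boldsymbol H_0(\mathrm{curl})$. Let $\mathcal H$ be the space of curl-free, divergence-free fields with zero normal trace. There is an orthogonal decomposition

$$L^2(\Omega;\mathbb R^3)=\boldsymbol X\oplus\mathcal H\oplus\nabla H^1(\Omega). \tag{2.1}$$

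We use the following facts from [2, 31].

- For $1<s\le2$ and $\boldsymbol v\in\boldsymbol Z$,
$$\|\boldsymbol v\|_{W^{1,s}}\le C\|\operatorname{curl}\boldsymbol v\|_{L^s}. \tag{2.2}$$
- If $\boldsymbol w\in\boldsymbol X\oplus\mathcal H$ and $\operatorname{curl}\boldsymbol w\in L^p$ with $2\le p<\infty$, then $\|\boldsymbol w\|_{W^{1,p}}\le C(\|\boldsymbol w\|_{L^2}+\|\operatorname{curl}\boldsymbol w\|_{L^p})$. In particular, $\mathcal H$ is a finite-dimensional space of bounded fields.
- The Helmholtz projection is bounded on $L^p$ for $1<p<\infty$. Hence so is the orthogonal projection $\Pi$ onto $\boldsymbol X$.

For $\boldsymbol f\in L^2$, define $\mathcal W\boldsymbol f\in\boldsymbol X$ by $(\mathcal W\boldsymbol f,\operatorname{curl}\boldsymbol v)=(\boldsymbol f,\boldsymbol v)$ for all $\boldsymbol v\in\boldsymbol Z$. Then $\operatorname{curl}\mathcal W\boldsymbol f=\boldsymbol f-\nabla\varphi$, where $\varphi\in H^1_0(\Omega)$ solves $\Delta\varphi=\operatorname{div}\boldsymbol f$. Consequently,

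$$\|\mathcal W\boldsymbol f\|_{W^{1,p}}\le C\|\boldsymbol f\|_{L^p},\qquad 2\le p<\infty. \tag{2.3}$$

### 2.2 Monotone maps

Let $\boldsymbol a:\mathbb R^3\to\mathbb R^3$ be strongly monotone with constant $m$ and Lipschitz with constant $L$. For $d=\xi-\xi'\neq0$ and $w=\boldsymbol a(\xi)-\boldsymbol a(\xi')$, the matrix

$$A:=|d|^{-2}\big((w\cdot d)\,\mathbb I+w\otimes d-d\otimes w\big) \tag{2.4}$$

satisfies $Ad=w$, $|A|\le3L$ and $A\zeta\cdot\zeta\ge m|\zeta|^2$ for all $\zeta$. For $d=0$ we put $A=m\mathbb I$. Differences of solutions thus satisfy linear equations with bounded measurable coefficients, even if $\boldsymbol a$ is not differentiable.

### 2.3 Almost minimal sets

We write $P(F;O)$ for the perimeter of $F$ in $O$, $\partial^*F$ for the reduced boundary, and $\partial F$ for the support of $|\mathrm D\chi_F|$. The set $F$ is a *$\lambda$-minimiser* in an open set $O$ if

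$$P(F;O)\le P(F';O)+\lambda|F\Delta F'|\qquad\text{whenever }F\Delta F'\Subset O.$$

**Lemma 2.1.** *For every $\eta>0$ there are $\rho_0,C>0$ with the following property. Let $F$ be a $1$-minimiser in $B_1(x_0)\subset\mathbb R^3$ with $x_0\in\partial F$. In suitable Cartesian coordinates centred at $x_0$, the set $F$ coincides in $\{|z'|<\rho_0,\,|z_3|<\rho_0\}$ with the subgraph of a function $h$ satisfying $h(0)=0$, $|\nabla h|\le\eta$ and $[\nabla h]_{C^{0,1/4}}\le C$.*

This is the classical regularity theorem [26, Thms. 26.3 and 28.1]. The radius is uniform by compactness [26, Thm. 21.14], since any limit of such sets is regular at $x_0$ and so has small excess at some scale.

For a function $u$ with values in $[0,1]$, define the *flatness*

$$\mathsf f_u(x,r):=\min_H\ r^{-3}\int_{B_r(x)}|u-\chi_H|\,dz.$$

The minimum is over all affine half-spaces $H$, including those that contain or miss the ball. We write $\mathsf f_F$ for $\mathsf f_{\chi_F}$.

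**Lemma 2.2.** *If $F$ is a $\lambda$-minimiser in $B_{1/2}$ with $\lambda\le1$, then*
$$\mathsf f_F(0,\tau)\le C\tau^{1/4}\big(\mathsf f_F(0,\tfrac12)+\lambda\big),\qquad0<\tau\le\tfrac12 .$$

*Proof.* We may assume that $\tau$ is small and that there is $x_0\in\partial F\cap B_\tau$. Apply Lemma 2.1, rescaled to $B_{1/4}(x_0)$, with a small absolute constant $\eta$. By comparison with the tangent half-space at $x_0$, it suffices to bound $[\nabla h]_{C^{0,1/4}}$ on the concentric half-size disc by $C(\mathsf f_F(0,\frac12)+\lambda)$.

This is immediate unless $\mathsf f_F(0,\frac12)$ is small. In that case the optimal half-space is the subgraph of an affine function $\ell$ whose graph stays inside the cylinder. Hence $\|h-\ell\|_{L^1}\le C\mathsf f_F(0,\frac12)$. The graph of $h$ has weak mean curvature bounded by $\lambda$. So $h-\ell$ solves a linear elliptic equation in divergence form, with $C^{0,1/4}$ coefficients and right-hand side bounded by $\lambda$. Local boundedness and the Schauder estimate [20, Thm. 8.32] give the claim. □

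## 3 Analysis of the forward model

The following assumptions hold throughout, except that (A2) is replaced in Section 5.2.

**Assumption 3.1.**

(A1) *$\Omega\subset\mathbb R^3$ is a bounded domain with connected boundary of class $C^3$.*

(A2) *$\nu_1:[0,\infty)\to[\underline\nu,\nu_0]$ is continuous, where $\underline\nu>0$. The map $t\mapsto\nu_1(t)t$ is Lipschitz and strongly monotone with constant $\underline\nu$. Moreover, $\nu_1(t)\to\nu_0$ as $t\to\infty$.*

(A3) *$\boldsymbol J\in L^3(\Omega)$.*

Condition (A2) is the material assumption of [24]. It makes $\boldsymbol{\mathcal F}(u,\cdot)$ strongly monotone and Lipschitz, uniformly in $u\in[0,1]$. For measurable $u:\Omega\to[0,1]$, the mixed formulation of (1.1) has a unique solution $\boldsymbol y_u\in\boldsymbol Z$, bounded independently of $u$ [24, Thm. 3.1]. Its induction $\boldsymbol B_u:=\operatorname{curl}\boldsymbol y_u\in\boldsymbol X$ is characterised by

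$$\boldsymbol{\mathcal F}(u,\boldsymbol B_u)-\boldsymbol H_J\perp\boldsymbol X,\qquad \boldsymbol H_J:=\mathcal W\boldsymbol J. \tag{3.1}$$

By (2.3), $\boldsymbol H_J\in L^p$ for all $p<\infty$. Saturation is used only in the next lemma, which is an instance of linearisation at infinity [9].

**Lemma 3.1.** *For every $p<\infty$ there is $C_p$ such that $\|\boldsymbol B_u\|_{L^p(\Omega)}\le C_p$ for all measurable $u:\Omega\to[0,1]$.*

*Proof.* Let $p\ge2$. Choose $t_0$ such that $(\nu_0-\nu_1(t))\|\Pi\|_{L^p\to L^p}\le\nu_0/2$ for $t>t_0$. Write $u\boldsymbol M(\boldsymbol B_u)=a\boldsymbol B_u+\boldsymbol b$, where

$$a:=u\,(\nu_0-\nu_1(|\boldsymbol B_u|))\chi_{\{|\boldsymbol B_u|>t_0\}},\qquad|\boldsymbol b|\le\nu_0t_0 .$$

Then (3.1) reads $(\nu_0-\Pi a)\boldsymbol B_u=\boldsymbol H_J+\Pi\boldsymbol b$. The Neumann series for the inverse of $\nu_0-\Pi a$ converges both on $L^2$ and on $L^p$, with norm at most $2/\nu_0$. □

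Saturation does not give the same bound for the adjoint field, since the linearised coefficient is far from $\nu_0\mathbb I$ wherever the ferromagnet is unsaturated. We use De Giorgi's theorem instead.

**Lemma 3.2.** *Let $A$ be a measurable matrix field with $A\zeta\cdot\zeta\ge\underline\nu|\zeta|^2$ and $|A|\le C_A$. Let $\boldsymbol W\in L^p(\Omega)$ with $p>3$, and let $\boldsymbol Q\in\boldsymbol X$ satisfy $A\boldsymbol Q-\boldsymbol W\perp\boldsymbol X$. There are $\sigma\in(0,1)$ and $C$, depending only on $\Omega,p,\underline\nu,C_A$, such that*
$$\|\boldsymbol Q\|_{L^2(\Omega\cap B_r)}\le Cr^{\frac12+\sigma}\|\boldsymbol W\|_{L^p}$$
*for every ball of radius $r\le1$.*

*Proof.* Normalise $\|\boldsymbol W\|_{L^p}=1$. By the Lax–Milgram lemma, $\boldsymbol Q$ exists, is unique and is bounded in $L^2$. By (2.1), $A\boldsymbol Q=\boldsymbol W+\boldsymbol h+\nabla\psi$ with $\boldsymbol h\in\mathcal H$ and $\|\boldsymbol h\|_{L^\infty}+\|\psi\|_{H^1}\le C$. Since $\boldsymbol Q\perp\nabla H^1(\Omega)$,

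$$\big(A^{-1}(\nabla\psi+\boldsymbol W+\boldsymbol h),\nabla\zeta\big)=0\qquad\forall\zeta\in H^1(\Omega).$$

This is a scalar, uniformly elliptic conormal problem. The De Giorgi–Nash–Moser theorem [20, Thm. 8.24] applies in the interior, and at $\partial\Omega$ after flattening and even reflection. It gives $\|\psi\|_{C^{0,\sigma}(\overline\Omega)}\le C$ for some $\sigma\in(0,1-3/p]$. Caccioppoli's inequality then yields

$$\int_{\Omega\cap B_r}|\nabla\psi|^2\,dx\le Cr^{1+2\sigma}+C\int_{\Omega\cap B_{2r}}|\boldsymbol W+\boldsymbol h|^2\,dx\le Cr^{1+2\sigma}.$$

The same bound follows for $\boldsymbol Q$. □

**Theorem 3.3.** *For every $s\in(1,\frac32)$ there are $\mu\in(0,\frac12)$ and $C$ such that*
$$\|\boldsymbol B_u-\boldsymbol B_v\|_{L^s(\Omega)}\le C\|u-v\|_{L^\infty}\,r^{2+\mu}$$
*for all measurable $u,v:\Omega\to[0,1]$ that agree outside a ball $B_r$ with $r\le1$.*

*Proof.* We use an adjoint equation that depends on both states, as in the averaged adjoint method [32]. By (2.4),
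$$\boldsymbol{\mathcal F}(v,\boldsymbol B_v)-\boldsymbol{\mathcal F}(v,\boldsymbol B_u)=A(\boldsymbol B_v-\boldsymbol B_u)$$
with $A$ as in Lemma 3.2. By (3.1),
$$A(\boldsymbol B_v-\boldsymbol B_u)-(v-u)\boldsymbol M(\boldsymbol B_u)\perp\boldsymbol X.$$

Let $\|\boldsymbol W\|_{L^{s'}}=1$, where $s'>3$ is the conjugate exponent. Let $\boldsymbol Q$ be the field of Lemma 3.2 for $A^\top$ and $\boldsymbol W$. Then, for any $p\in[2,\infty)$,

$$(\boldsymbol W,\boldsymbol B_v-\boldsymbol B_u)=\int_{\Omega\cap B_r}(v-u)\boldsymbol M(\boldsymbol B_u)\cdot\boldsymbol Q\,dx\le C\|u-v\|_{L^\infty}\,C_p\,r^{\frac32-\frac3p}\,r^{\frac12+\sigma}.$$

The choice $p=6/\sigma$ gives the assertion with $\mu=\sigma/2$. □

**Assumption 3.2.** *There are $s\in(1,\frac32)$ and $L_f$ such that, for all measurable $u,v:\Omega\to[0,1]$,*

(A4) $\quad|J_f(u)-J_f(v)|\le L_f\|\boldsymbol B_u-\boldsymbol B_v\|_{L^s(\Omega)}$.

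**Remark 3.1.** By (2.2) and Sobolev embedding, the misfit (1.2) satisfies (A4) with $s=6/5$. By the trace theorem, (A4) holds for $\frac12\|\boldsymbol y_u-\boldsymbol y_m\|^2_{L^2(\Sigma)}$ when $\Sigma\subset\partial\Omega$ and $\boldsymbol y_m\in L^p(\Sigma)$ with $p>2$. By Lemma 3.1, it holds for $\frac12\|\boldsymbol B_u-\boldsymbol B_m\|^2_{L^2(D)}$ when $\boldsymbol B_m\in L^p(D)$ with $p>3$. The measurement region may overlap the ferromagnet.

From now on (A4) is assumed as well. Unless stated otherwise, constants depend only on $\Omega,\nu_0,\nu_1,\|\boldsymbol J\|_{L^3},s$ and $L_f$.

## 4 Estimates for local minimisers

We treat both regularisations together. For $\varepsilon>0$, a function is *admissible* if it lies in $H^1$ and takes values in $[0,1]$, and $e_\varepsilon(v)$ is the measure with density $\gamma(\frac\varepsilon2|\nabla v|^2+\frac1\varepsilon\Psi(v))$. For $\varepsilon=0$, admissible means $BV$ with values in $\{0,1\}$, and $e_0(v):=|\mathrm Dv|$. We write $E_\varepsilon(v;O)$ for the measure of $O$.

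**Definition 4.1.** *An admissible $u$ is an $r_0$-local minimiser of $J_\varepsilon$ if $J_\varepsilon(u)\le J_\varepsilon(v)$ for every admissible $v$ that agrees with $u$ outside some ball of radius $r_0$.*

Global minimisers have this property for every $r_0$, and $L^1$-local minimisers have it for some $r_0$. With $\mu$ from Theorem 3.3 and a small $c_*=c_*(\Omega)\le1/5$, set

$$r_*:=c_*\min\{1,r_0,\alpha^{1/\mu}\},\qquad\beta:=\mu/32.$$

Let $R$ be the reflection across $\partial\Omega$ along normal lines. It is a $C^2$ involution of a collar of $\partial\Omega$. As in [21], we extend $u$ across $\partial\Omega$ by $u=u\circ R$.

**Lemma 4.1.** *Let $u$ be an $r_0$-local minimiser of $J_\varepsilon$, $\varepsilon\ge0$. Let $B_r=B_r(x)$ with $x\in\overline\Omega$ and $r\le r_*$. For every admissible $v$ with $v=u$ outside $B_r$,*
$$E_\varepsilon(u;\overline B_r)\le(1+Cr)E_\varepsilon(v;\overline B_r)+C\|u-v\|_{L^\infty}\,r^2(r/r_*)^\mu. \tag{4.1}$$
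*If $r\ge\varepsilon$, then also*
$$E_\varepsilon(u;\overline B_r)\le Cr^2. \tag{4.2}$$

*Proof.* Let $w$ be admissible in $\Omega$ and equal to $u$ outside $B_{5r}$. Since $r_*^\mu\le\alpha$, Theorem 3.3 and (A4) give

$$E_\varepsilon(u;\Omega)\le E_\varepsilon(w;\Omega)+C\|u-w\|_{L^\infty}\,r^2(r/r_*)^\mu. \tag{4.3}$$

The set $R(B_r\setminus\overline\Omega)$ lies in $\Omega\cap B_{3r}$. On $B_r\setminus\Omega$, the matrix $\mathrm DR$ is within $Cr$ of an orthogonal matrix. Apply (4.3) to $v|_\Omega$ and to $v\circ R$, the latter extended by $u$. Change variables in the second inequality and add. As $e_\varepsilon(u)$ does not charge $\partial\Omega$, this gives (4.1).

For (4.2), take $w=\min\{u,\operatorname{dist}(\cdot,B_{4r})/\varepsilon\}$ if $\varepsilon>0$, and $w=u\chi_{\Omega\setminus B_{4r}}$ if $\varepsilon=0$. Then $E_\varepsilon(w;\Omega)\le E_\varepsilon(u;\Omega\setminus B_{4r})+Cr^2$. Hence $E_\varepsilon(u;\Omega\cap B_{4r})\le Cr^2$ by (4.3), and (4.2) follows by reflection. □

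For $\varepsilon=0$, interior regularity now follows from Tamanini's theory [33]. To include the boundary and the case $\varepsilon>0$, we approximate $u$ at an algebraic rate by a $\lambda$-minimiser. The penalisation below is in the spirit of the selection principle [10].

Put $\phi(t):=\gamma\int_0^t\sqrt{2\Psi}$, so that $\phi(0)=0$ and $\phi(1)=1$. Let $g$ be the optimal profile: $g(t)=\frac12(1+\sin t)$ for $|t|\le\frac\pi2$, extended continuously by constants.

**Lemma 4.2.** *Given $C_0$, there are $\omega_0,C>0$ with the following property. Let $\varepsilon,\delta\ge0$ with $0<\omega:=\varepsilon+\delta\le\omega_0$. Let $u$ be admissible in $B_1$, with $E_\varepsilon(u;B_1)\le C_0$ and*
$$E_\varepsilon(u;B_1)\le E_\varepsilon(v;B_1)+\delta$$
*for all admissible $v$ equal to $u$ outside $B_{3/4}$. Then, for $\lambda:=\omega^{1/32}$, there is a $\lambda$-minimiser $F$ in $B_{1/2}$ with $\|u-\chi_F\|_{L^1(B_{1/2})}\le C\lambda$.*

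*Proof.* Put $L:=\omega^{-1/4}$. Let $a=\lambda$ in $B_{1/2}$ and $a=L$ elsewhere. Let $F\subset B_1$ minimise
$$P(F;B_1)+\int_{B_1}a\,|\chi_F-u|\,dx.$$
Then $F$ is a $\lambda$-minimiser in $B_{1/2}$ and an $L$-minimiser in $B_1$. Let $\zeta$ be the mean of $\chi_{B_\rho}$ over $\rho\in(\frac58,\frac34)$. It is a Lipschitz cut-off function.

*Step 1: comparison of $F$ with the level sets of $u$.* Let $F_t:=\{\phi(u)>t\}$ for $0<t<1$. The coarea formula and Young's inequality give $\int_0^1P(F_t;O)\,dt\le E_\varepsilon(u;O)$. Since $\phi$ is Lipschitz,

$$\int_0^1\|\chi_{F_t}-u\|_{L^1(B_1)}\,dt=\int_{B_1}\phi(u)(1-u)+(1-\phi(u))u\,dx\le C\int_{B_1}\Psi(u)\,dx\le C\varepsilon .$$

Comparing $F$ with $F_t$ and averaging in $t$, we get

$$P(F;B_1)\le C,\qquad\|\chi_F-u\|_{L^1(B_1\setminus B_{1/2})}\le C/L. \tag{4.4}$$

Next compare $F$ with $(F_t\cap B_\rho)\cup(F\setminus B_\rho)$. For almost every $\rho$, the perimeter created on $\partial B_\rho$ is $\int_{\partial B_\rho}|\chi_F-\chi_{F_t}|$. Averaging in $t$ and $\rho$ and using (4.4) gives

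$$\int\zeta\,d|\mathrm D\chi_F|+\lambda\|\chi_F-u\|_{L^1(B_{1/2})}\le\int\zeta\,de_\varepsilon(u)+C(L\varepsilon+L^{-1}). \tag{4.5}$$

*Step 2: a phase field for $F$.* We find an admissible $v$ in $B_{3/4}$ with

$$E_\varepsilon(v;B_{3/4})\le C,\qquad\|v-\chi_F\|_{L^1(B_{3/4})}\le C\varepsilon,\qquad\int\zeta\,de_\varepsilon(v)\le\int\zeta\,d|\mathrm D\chi_F|+C\omega^{1/16}. \tag{4.6}$$

If $\varepsilon=0$ or $\partial F\cap B_{7/8}=\emptyset$, take $v=\chi_F$. Otherwise take $v=g(d/\varepsilon)$, where $d$ is the signed distance to $\partial F$, positive in $F$. Then $e_\varepsilon(v)=|\nabla\phi(v)|\,dx$.

Apply Lemma 2.1 at scale $1/L$. On $\partial F\cap B_{7/8}$, the outer normal satisfies $|\boldsymbol n(x)-\boldsymbol n(x')|\le C(L|x-x'|)^{1/4}$, and $P(F;B_\varepsilon(x))\ge c\varepsilon^2$. By covering and (4.4), the set $\{|d|\le2\varepsilon\}\cap B_{3/4}$ has volume at most $C\varepsilon$. This gives the first two bounds in (4.6).

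Extend $\boldsymbol n$ to a field of modulus at most one with a comparable Hölder constant, and mollify it at scale $\omega^{1/2}$. The result $\boldsymbol N$ satisfies $|\boldsymbol N|\le1$ and $|\nabla\boldsymbol N|\le C\omega^{-1/2}$. Almost everywhere, $-\nabla d$ is the normal at the nearest point of $\partial F$. Hence
$$|\boldsymbol N+\nabla d|\le C(L\omega^{1/2})^{1/4}=C\omega^{1/16}\qquad\text{in }\{|d|\le2\varepsilon\}\cap B_{3/4}.$$
It follows that

$$\int\zeta|\nabla\phi(v)|\,dx\le\int\phi(v)\operatorname{div}(\zeta\boldsymbol N)\,dx+C\omega^{1/16}\le\int_F\operatorname{div}(\zeta\boldsymbol N)\,dx+C\varepsilon\omega^{-1/2}+C\omega^{1/16},$$

which proves the last bound in (4.6).

*Step 3: comparison of $u$ with $v$.* If $\varepsilon>0$, use the competitor $\chi v+(1-\chi)u$, where $\chi=1$ in $B_{\rho-\varepsilon}$, $\chi=0$ outside $B_\rho$ and $|\nabla\chi|\le1/\varepsilon$. With $O_\rho:=B_\rho\setminus B_{\rho-\varepsilon}$, and since $\Psi$ is Lipschitz,

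$$E_\varepsilon(u;B_\rho)\le E_\varepsilon(v;B_\rho)+\delta+C\Big(E_\varepsilon(u;O_\rho)+E_\varepsilon(v;O_\rho)+\frac1\varepsilon\int_{O_\rho}|u-v|\,dx\Big).$$

If $\varepsilon=0$, cut along $\partial B_\rho$; the bracket is then replaced by $\int_{\partial B_\rho}|u-v|$. Averaging in $\rho$ and using (4.4) and (4.6), we obtain

$$\int\zeta\,de_\varepsilon(u)\le\int\zeta\,d|\mathrm D\chi_F|+C\omega^{1/16}.$$

Together with (4.5), this yields $\lambda\|\chi_F-u\|_{L^1(B_{1/2})}\le C\omega^{1/16}=C\lambda^2$. □

As in quantitative homogenisation [3], an algebraic rate can be iterated down to the microscopic scale.

**Theorem 4.3.** *Every $r_0$-local minimiser $u$ of $J_\varepsilon$, $\varepsilon\ge0$, satisfies*
$$\mathsf f_u(x,r)\le C\big((r/r_*)^\beta+(\varepsilon/r)^\beta\big)\qquad\text{for }x\in\overline\Omega,\quad\varepsilon<r\le r_*. \tag{4.7}$$

*Proof.* Rescale $B_r(x)$ to $B_1$. By Lemma 4.1, the hypotheses of Lemma 4.2 hold with $\varepsilon/r$ in place of $\varepsilon$ and $\delta=C(r/r_*)^\mu$, provided their sum is small. Here the factor $1+Cr$ is absorbed by (4.2), because only competitors with less energy than $u$ matter. Lemmas 4.2 and 2.2 give

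$$\mathsf f_u(x,\tau r)\le C_1\tau^{1/4}\mathsf f_u(x,r)+C\tau^{-3}\big((r/r_*)^\beta+(\varepsilon/r)^\beta\big),\qquad 0<\tau\le\tfrac12.$$

If the sum is not small, this is trivial after enlarging $C$. Fix $\tau$ with $C_1\tau^{1/4}\le\tau^{1/8}$ and iterate from $r=r_*$. Since $\beta<1/8$, summing two geometric series gives (4.7) at the radii $\tau^jr_*$, and hence at all radii. □

We now pass from flatness to normals. Call $B_r(x)$ *mixed* if the mean of $u$ over it lies in $[\frac1{16},\frac{15}{16}]$. Set

$$\boldsymbol m_r(x):=-r^{-4}\int_{B_r(x)}u(z)(z-x)\,dz,\qquad\boldsymbol n_r(x):=\boldsymbol m_r(x)/|\boldsymbol m_r(x)|.$$

**Lemma 4.4.** *There is an absolute constant $\eta_1>0$ such that the following holds. If $B_r(x)$ is mixed and $\mathsf f_u(x,2r)\le\eta_1$, then $B_{2r}(x)$ is mixed and $\boldsymbol m_r(x)\ne0$. Moreover, for every half-space $H$ with outer normal $\boldsymbol n_H$,*
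$$|\boldsymbol n_r(x)-\boldsymbol n_H|\le Cr^{-3}\int_{B_r(x)}|u-\chi_H|\,dz. \tag{4.8}$$

*Proof.* A half-space that meets $B_r(x)$ fills at least $5/32$ of $B_{2r}(x)$. If the mean over $B_{2r}(x)$ were below $1/16$, the optimal half-space would therefore miss $B_r(x)$. The mean over $B_r(x)$ would then be at most $C\eta_1$, a contradiction. The same argument applies to $1-u$.

Let $I:=r^{-3}\int_{B_r(x)}|u-\chi_H|$. By symmetry, $|\boldsymbol m_r(x)-c_H\boldsymbol n_H|\le I$, where $c_H\ge0$ depends only on the fraction of $B_r(x)$ filled by $H$. If $I$ is small, that fraction lies in $[\frac1{32},\frac{31}{32}]$, so $c_H\ge c>0$. This gives $\boldsymbol m_r(x)\ne0$ and (4.8), and it applies in particular to the optimal half-space. If $I$ is not small, (4.8) is trivial. □

Apply (4.8) in two consecutive dyadic balls, with the optimal half-space of the larger one, and sum using (4.7). We obtain constants $K_0,c_0>0$ with the following property. Suppose that (4.7) holds at $x$, that $B_\rho(x)$ is mixed, and that $K_0\varepsilon\le\rho\le r\le c_0r_*$ with $r/\rho$ a power of two. Then

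$$B_r(x)\text{ is mixed},\qquad|\boldsymbol n_r(x)-\boldsymbol n_\rho(x)|\le C\big((r/r_*)^\beta+(\varepsilon/\rho)^\beta\big). \tag{4.9}$$

## 5 Total variation inverse problem

### 5.1 Saturating materials

**Theorem 5.1.** *Assume (A1)–(A4), and let $u$ be an $r_0$-local minimiser of $J_0$. Then $u=\chi_E$ a.e. for an open set $E\subset\Omega$, and the following assertions hold for $\Gamma:=\overline{\partial E\cap\Omega}$, which may be empty.*

(i) *$\Gamma$ is a compact embedded $C^{1,\beta}$ surface with boundary $\Gamma\cap\partial\Omega$. For each $x\in\Gamma$, the set $E$ coincides with a subgraph in $\Omega\cap B_{cr_*}(x)$. The outer normal of $E$ satisfies*
$$|\boldsymbol n(x)-\boldsymbol n(x')|\le C(|x-x'|/r_*)^\beta\qquad\forall x,x'\in\Gamma. \tag{5.1}$$

(ii) *$\Gamma$ meets $\partial\Omega$ orthogonally.*

(iii) *Every component of $E$ and of $\Omega\setminus\overline E$ contains a ball of radius $cr_*$. In particular, there are at most $Cr_*^{-3}$ components.*

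*Proof.* We use only that $u\in BV(\Omega,\{0,1\})$ satisfies (4.7) with $\varepsilon=0$. Let $\tilde E$ be the set defined by the extended function.

In a ball of radius $r$, the image of a half-space under $R$ differs from a half-space by a volume $O(r^4)$. Hence $\mathsf f_u(R(x),r)\le C\mathsf f_u(x,2r)+Cr$ in a thin collar. So (4.7) holds at all points of a fixed neighbourhood $\Omega'$ of $\overline\Omega$.

Let $x\in\partial^*\tilde E\cap\Omega'$. By De Giorgi's blow-up theorem, $B_\rho(x)$ is mixed for all small $\rho$, and $\boldsymbol n_\rho(x)$ tends to the outer normal $\boldsymbol n(x)$. By (4.9), for all $r\le c_0r_*$ the ball $B_r(x)$ is mixed and
$$|\boldsymbol n_r(x)-\boldsymbol n(x)|\le C(r/r_*)^\beta.$$
Let $x'$ be a second such point with $r=|x-x'|\le c_0r_*$. Apply (4.8) in $B_r(x)$ and in $B_r(x')$, with the optimal half-space of $B_{2r}(x)$. This proves (5.1) on $\partial^*\tilde E\cap\Omega'$, the case of distant points being trivial. Thus $\boldsymbol n$ extends continuously to $\partial\tilde E\cap\Omega'$.

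Fix $x\in\partial\tilde E\cap\overline\Omega$. For small $c$ we have $|\boldsymbol n-\boldsymbol n(x)|\le\frac1{10}$ on $\partial\tilde E\cap B_{3cr_*}(x)$. In this ball, $\chi_{\tilde E}$ is therefore nonincreasing in every unit direction $\xi$ with $\xi\cdot\boldsymbol n(x)>\frac1{10}$. So $\tilde E$ is a Lipschitz subgraph there. Its normal is Hölder continuous, so the graph is of class $C^{1,\beta}$.

If $x\in\partial\Omega$, the invariance of $\tilde E$ under $R$ shows that $\boldsymbol n(x)$ is fixed by the reflection $\mathrm DR(x)$. Hence $\boldsymbol n(x)\cdot\boldsymbol n_\Omega(x)=0$. This proves (i) and (ii).

For (iii), take a component of $E$ other than $\Omega$, and a point $x\in\Gamma$ on its boundary. If $B_{cr_*}(x)$ meets $\partial\Omega$, then $\boldsymbol n(R(x))$ is close both to $\boldsymbol n(x)$ and to its mirror image. So $\boldsymbol n(x)$ is almost tangent to $\partial\Omega$, and the cones of inward directions of $\tilde E$ and $\Omega$ overlap in a cone of fixed opening. Whether or not the ball meets $\partial\Omega$, every point of $E$ near $x$ is thus the vertex of a cone in $E$ of fixed opening and of height comparable to $r_*$. The complement is treated in the same way. □

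For global minimisers and $\alpha\le1$, the number of components is therefore at most $C\alpha^{-3/\mu}$. The measurement enters only through $s$ and $L_f$. For (1.2), the bounds are uniform over bounded sets of data in $L^2(D)$, however rough the noise is. Under (A1)–(A4), the Lipschitz hypothesis of [24, Rmk. 6.3] always holds.

### 5.2 Linear materials

Without saturation, only a small gain of integrability beyond $L^2$ is available in general [27]. The approach still gives partial regularity, by an energy decay argument related to [12, 17, 25].

**Theorem 5.2.** *Assume (A1) and (A3), let $\nu_1$ be any positive constant, and let $J_f$ be given by (1.2) with $\boldsymbol y_m\in L^3(D)$. Let $u=\chi_E$ be an $r_0$-local minimiser of $J_0$. Then there is a relatively closed set $\mathcal S\subset\Omega$ of Hausdorff dimension less than two such that $(\partial E\cap\Omega)\setminus\mathcal S$ is a surface of class $C^{1,1/64}$.*

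*Proof.* Here constants may also depend on $\alpha$ and $\boldsymbol y_m$. Write $\nu_u:=\nu_0(1-u)+\nu_1u$, $\boldsymbol B:=\boldsymbol B_u$ and $\boldsymbol W:=\mathcal W(\chi_D(\boldsymbol y_u-\boldsymbol y_m))$. Define $\boldsymbol Q\in\boldsymbol X$ by $\nu_u\boldsymbol Q-\boldsymbol W\perp\boldsymbol X$. By (2.3), $\boldsymbol H_J,\boldsymbol W\in L^{12}$. For $B_r(x)\Subset\Omega$ with $r\le r_0$, set

$$\Theta(x,r):=r^{-2}\int_{B_r(x)}|\boldsymbol B|^2+|\boldsymbol Q|^2\,dz.$$

If $v=u$ outside $B_r(x)$, the state equations give
$$\|\boldsymbol B_v-\boldsymbol B\|_{L^2(\Omega)}\le C\|\boldsymbol B\|_{L^2(B_r(x))},\qquad(\boldsymbol W,\boldsymbol B_v-\boldsymbol B)=((\nu_u-\nu_v)\boldsymbol B_v,\boldsymbol Q).$$
Expanding the square in (1.2) and using (2.2), we find

$$|J_f(v)-J_f(u)|\le Cr^2\Theta(x,r). \tag{5.2}$$

Suppose that $\Theta(x,r)\le\eta$ with $\eta$ small. Comparison with $E\setminus B_r(x)$ gives $P(E;B_r(x))\le Cr^2$. Lemma 4.2 then provides a set $F$, a $1$-minimiser after rescaling, with $|(E\Delta F)\cap B_{r/2}(x)|\le C\eta^{1/32}r^3$.

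In $B_r(x)$ we have $\nu_u\boldsymbol B=\boldsymbol H_J+\nabla\psi$ and $\operatorname{div}\boldsymbol B=0$. Let $w$ solve $\operatorname{div}(\nu_{\chi_F}^{-1}\nabla w)=0$ in $B_{r/2}(x)$, with $w=\psi$ on the boundary. Meyers' estimate [27] gives higher integrability of $\nabla\psi$, with an exponent $p_0\in(2,4]$ depending only on $\nu_1/\nu_0$. With $\vartheta:=(1-2/p_0)/32$, the energy estimate and Hölder's inequality yield

$$\int_{B_{r/2}}|\nabla(w-\psi)|^2\le C\int_{(E\Delta F)\cap B_{r/2}}|\nabla\psi|^2+C\int_{B_r}|\boldsymbol H_J|^2\le C\eta^\vartheta\int_{B_r}|\nabla\psi|^2+Cr^{5/2}.$$

Lemmas 2.1 and A.1, together with linearity, give $\sup_{B_{r/4}}|\nabla w|^2\le Cr^{-3}\int_{B_{r/2}}|\nabla w|^2$. The same reasoning applies to $\boldsymbol Q$. Hence, for $\tau\le1/4$,

$$\Theta(x,\tau r)\le C(\tau+\tau^{-2}\eta^\vartheta)\Theta(x,r)+C\tau^{-2}r^{1/2}.$$

Choose $\tau$ and then $\eta$ so that the coefficient of $\Theta(x,r)$ is at most $\frac12\tau^{1/2}$. For small $r$, the condition $\Theta\le\eta$ then passes from $r$ to $\tau r$.

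Let $\mathcal S:=\{x\in\Omega:\liminf_{r\to0}\Theta(x,r)\ge\eta\}$. If $x\notin\mathcal S$, continuity in the centre and iteration give $\Theta(x',\rho)\le C_x\rho^{1/2}$ for all $x'$ near $x$ and all small $\rho$. So $\mathcal S$ is relatively closed. By (5.2), the estimates (4.1) and (4.2) hold near $x$ with $\mu=1/2$ and some $r_*>0$. The proofs of Theorems 4.3 and 5.1(i) are local and give the asserted regularity.

Finally, $|\boldsymbol B|+|\boldsymbol Q|\in L^{p_0}_{\rm loc}(\Omega)$. By Hölder's inequality,
$$\liminf_{r\to0}\,r^{p_0/2-3}\int_{B_r(x)}(|\boldsymbol B|+|\boldsymbol Q|)^{p_0}\,dz>0\qquad\text{for }x\in\mathcal S.$$
Vitali's covering lemma gives $\dim\mathcal S\le3-p_0/2<2$. □

## 6 Phase field inverse problem

We return to (A1)–(A4). Theorem 4.3 controls $u$ at scales much larger than $\varepsilon$. It remains to study the scale $\varepsilon$ itself.

### 6.1 Properties of solutions

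**Lemma 6.1.** *Let $u$ be an $r_0$-local minimiser of $J_\varepsilon$ with $0<\varepsilon\le r_*$. Then $U:=u(\varepsilon\,\cdot)$ satisfies $\|U\|_{C^{1,\mu/4}(\overline\Omega/\varepsilon)}\le C$.*

*Proof.* Consider balls $B_\rho$ with $\rho\le1$, centred in $\overline\Omega/\varepsilon$. By (4.2), $\int_{B_1}|\nabla U|^2\le C$. The harmonic replacement $V$ of $U$ in $B_\rho$ is admissible, and $|U-V|\le\operatorname{osc}_{B_\rho}U$. So (4.1) gives

$$\int_{B_\rho}|\nabla(U-V)|^2\le C\rho\int_{B_\rho}(1+|\nabla U|^2)+C\rho^{2+\mu}\operatorname{osc}_{B_\rho}U. \tag{6.1}$$

Suppose that $\operatorname{osc}_{B_\rho}U\le C\rho^a$ for some $a\in[0,1)$ and all such balls. The decay of harmonic functions and the standard iteration lemma [19, Ch. III] yield $\int_{B_\rho}|\nabla U|^2\le C\rho^{2+a}$. By Morrey's lemma in $\Omega/\varepsilon$ and reflection, the oscillation bound then holds with $(1+a)/2$ in place of $a$.

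Starting from $a=0$, we reach $a\ge1-\mu/2$ in finitely many steps. The right-hand side of (6.1) is then at most $C\rho^{3+\mu/2}$, and Campanato's iteration gives the result. □

A function $U\in H^1_{\rm loc}(\mathbb R^3;[0,1])$ is an *entire minimiser* if no admissible modification on a bounded set lowers its energy $E_1$. The proof of Lemma 6.1 shows that entire minimisers are of class $C^1$. To classify them, we use the translation argument of Savin and Valdinoci [30].

**Lemma 6.2.** *Let $U$ be an entire minimiser with $0<U(0)<1$ and $E_1(U;B_\rho)\le C\rho^2$ for $\rho\ge1$. Then $U(z)=g(b-z\cdot\boldsymbol e)$ for some $b\in\mathbb R$ and some unit vector $\boldsymbol e$.*

*Proof.* Fix $\xi\in\mathbb R^3$. We claim that $U^*:=\max\{U,U(\cdot-\xi)\}$ is an entire minimiser.

For large $\rho$, let $\zeta$ equal $1$ in $B_{\sqrt\rho}$, $2\log(\rho/|z|)/\log\rho$ in $B_\rho\setminus B_{\sqrt\rho}$, and $0$ elsewhere. Put $U_\pm:=U\circ(\mathrm{id}\pm\zeta\xi)^{-1}$ and $\mathcal E:=E_1(\cdot\,;B_\rho)$. After a change of variables the terms linear in $\nabla\zeta$ cancel, so

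$$\mathcal E(U_+)+\mathcal E(U_-)-2\mathcal E(U)\le C|\xi|^2\int|\nabla\zeta|^2\,de_1(U)\le\frac{C|\xi|^2}{\log\rho}.$$

Both $U_-$ and $\min\{U,U_+\}$ are competitors for $U$. Also,
$$\mathcal E(\max\{U,U_+\})+\mathcal E(\min\{U,U_+\})=\mathcal E(U)+\mathcal E(U_+).$$
Hence $\mathcal E(\max\{U,U_+\})\le\mathcal E(U)+C|\xi|^2/\log\rho$. On any fixed ball, $\max\{U,U_+\}=U^*$ for large $\rho$. A modification lowering the energy of $U^*$ would thus contradict the minimality of $U$. This proves the claim.

Where an entire minimiser takes values in $(0,1)$, it solves $\Delta U+U=\frac12$ and is analytic. If $U(z)=U(z-\xi)\in(0,1)$, the smooth function $U^*$ touches both $U$ and $U(\cdot-\xi)$ from above at $z$. So $\nabla U(z)=\nabla U(z-\xi)$. Since $\xi$ is arbitrary, there is a function $\boldsymbol G$ with

$$\nabla U=\boldsymbol G(U)\qquad\text{in }\{0<U<1\}. \tag{6.2}$$

Let $O$ be a component of $\{0<U<1\}$. Near a point of $O$ where $\nabla U\neq0$, the function $\boldsymbol G$ is smooth, and symmetry of the Hessian forces $\boldsymbol G'\parallel\boldsymbol G$. So the direction of $\nabla U$ is locally constant there. By analyticity, $\nabla U$ is parallel to one unit vector $\boldsymbol e$ throughout $O$. This also holds if $U$ is constant in $O$.

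By continuity of $U$, it follows that $O=\{z\cdot\boldsymbol e\in I\}$ for an interval $I$, and that $U=\frac12+a\sin(b-z\cdot\boldsymbol e)$ in $O$. The energy bound excludes $I=\mathbb R$. At an endpoint of $I$ we have $U\in\{0,1\}$ and $\nabla U=0$, so $|a|=\frac12$. Thus every component is a slab of width $\pi$ carrying the profile $g$.

Disjoint slabs are parallel, and consecutive ones carry opposite orientations. By (6.2) at the level $\frac12$, there is only one slab. □

### 6.2 Convergence of solutions

**Theorem 6.3.** *Assume (A1)–(A4) and fix $\alpha,r_0>0$. Let $\varepsilon_k\downarrow0$, and let $u_k$ be $r_0$-local minimisers of $J_{\varepsilon_k}$. The misfit may depend on $k$, provided $s$ and $L_f$ do not. Then, along a subsequence, $u_k\to\chi_E$ in $L^1(\Omega)$, where $E$ has all the properties in Theorem 5.1. Furthermore:*

(i) *If $x_k\in\overline\Omega$, $x_k\to x$ and $u_k(x_k)\to t\in(0,1)$, then $x\in\Gamma$ and*
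$$\varepsilon_k\nabla u_k(x_k)\to-\sqrt{t(1-t)}\,\boldsymbol n(x).$$

(ii) *$u_k\to\chi_{\overline E}$ locally uniformly in $\overline\Omega\setminus\Gamma$.*

(iii) *For each $t\in(0,1)$ and all large $k$, there are $C^1$ diffeomorphisms $T_k$ of $\overline\Omega$ with*
$$T_k(E)=\{x\in\Omega:u_k(x)>t\},\qquad T_k\to\mathrm{id}\ \text{ in }C^1(\overline\Omega).$$

*Proof.* By (4.2) and a covering, $E_{\varepsilon_k}(u_k)$ is bounded. So a subsequence converges in $L^1$ to some $\chi_E\in BV(\Omega,\{0,1\})$, see [28] and [24, Lem. A.1]. The estimate (4.7) passes to the limit with $\varepsilon=0$. Hence the proof of Theorem 5.1 applies to $E$.

(i) By Lemma 6.1, the functions $U_k(z):=u_k(x_k+\varepsilon_kz)$ are uniformly Lipschitz. A subsequence converges locally uniformly to some $U$ with $U(0)=t$. By (4.2), $U$ has quadratic energy growth.

The limit $U$ is an entire minimiser. Indeed, let $V=U$ outside $B_\rho$, and join $V$ to $U_k$ by a cut-off in $B_{\rho+\delta}\setminus B_\rho$. Uniform convergence and the Lipschitz bound show that the energy in this shell is at most $C_\rho\delta+o(1)$. The rescaled errors in (4.1) tend to zero. Lower semicontinuity and $\delta\to0$ give $E_1(U;B_\rho)\le E_1(V;B_\rho)$.

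By Lemma 6.2, $U(z)=g(b-z\cdot\boldsymbol e)$ with $|b|<\pi/2$. The $U_k$ are bounded in $C^{1,\mu/4}$ on the rescaled domains, and these contain cones of fixed size with vertex $0$. Therefore
$$\varepsilon_k\nabla u_k(x_k)\to\nabla U(0)=-\sqrt{t(1-t)}\,\boldsymbol e.$$

It remains to identify $\boldsymbol e$. Fix $r\le c_0r_*$ and a large $K\ge K_0$. Choose $\rho_k\in[K\varepsilon_k,2K\varepsilon_k)$ with $r/\rho_k$ a power of two. For $H_k:=\{z:(z-x_k)\cdot\boldsymbol e<0\}$ and large $k$,
$$\rho_k^{-3}\int_{B_{\rho_k}(x_k)}|u_k-\chi_{H_k}|\,dz\le C/K.$$
So $B_{\rho_k}(x_k)$ is mixed for $u_k$. By (4.8) and (4.9), $B_r(x_k)$ is mixed too, and the vector $\boldsymbol n_r(x_k)$ formed with $u_k$ is within $C(K^{-\beta}+(r/r_*)^\beta)$ of $\boldsymbol e$.

Means and first moments converge as $k\to\infty$. Hence $B_r(x)$ is mixed for $\chi_E$, and the vector $\boldsymbol n_r(x)$ formed with $\chi_E$ obeys the same bound. Letting $K\to\infty$ and $r\to0$ gives $x\in\Gamma$ and $\boldsymbol e=\boldsymbol n(x)$. As the limit does not depend on the subsequence, (i) follows.

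(ii) Let $\theta\in(0,\frac12)$. By (i), on any compact connected subset of $\overline\Omega\setminus\Gamma$ the continuous functions $u_k$ eventually avoid $[\theta,1-\theta]$. Convergence in $L^1$ decides on which side they lie.

(iii) If $\Gamma=\emptyset$, take $T_k=\mathrm{id}$. Otherwise, by Theorem 5.1(ii) there is a $C^1$ field $\boldsymbol N$ that is tangent to $\partial\Omega$ and satisfies $\boldsymbol N\cdot\boldsymbol n>0$ on $\Gamma$. Its flow $\Phi_\tau$ preserves $\overline\Omega$. For small $\tau_0$, the map $(x,\tau)\mapsto\Phi_\tau(x)$ is a $C^1$ diffeomorphism from $\Gamma\times[-\tau_0,\tau_0]$ onto a neighbourhood of $\Gamma$ in $\overline\Omega$. In these coordinates $E$ corresponds to $\tau<0$.

By (ii), for large $k$ each function $\tau\mapsto u_k(\Phi_\tau(x))$ crosses the level $t$, and all crossings tend to $0$ uniformly in $x$. By (i) and compactness, the derivative is negative at every crossing. So there is exactly one crossing $h_k(x)$, and $h_k\in C^1(\Gamma)$. For a unit vector $\xi$ tangent to $\Gamma$ at $x$,

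$$\partial_\xi h_k(x)=-\frac{\varepsilon_k\nabla u_k\cdot\mathrm D\Phi_{h_k(x)}(x)\xi}{\varepsilon_k\nabla u_k\cdot\boldsymbol N},$$

where $\nabla u_k$ and $\boldsymbol N$ are evaluated at the crossing. By (i), this tends to zero uniformly. Choose $\chi\in C_c^\infty(-\tau_0,\tau_0)$ with $\chi(0)=1$. Set $T_k(\Phi_\tau(x)):=\Phi_{\tau+\chi(\tau)h_k(x)}(x)$, and $T_k:=\mathrm{id}$ elsewhere. In view of (ii), these maps have the required properties. □

**Corollary 6.4.** *Assume (A1)–(A4), and fix $\alpha,\delta>0$ and $t\in(0,1)$. There is $\varepsilon_0>0$ such that the following holds for $\varepsilon<\varepsilon_0$. For every solution $u_\varepsilon$ of PFIP, there are a solution $\chi_E$ of TVIP and a $C^1$ diffeomorphism $T$ of $\overline\Omega$ with*
$$T(E)=\{x\in\Omega:u_\varepsilon(x)>t\},\qquad\|T-\mathrm{id}\|_{C^1}<\delta.$$

*Proof.* Otherwise there is a sequence of counterexamples with $\varepsilon_k\to0$, to which Theorem 6.3 applies. By (A4) and [24, Thm. 3.2], $J_f$ is continuous in $L^1$. So the limit solves TVIP, by the $\Gamma$-convergence argument of [24, Thm. 5.2]. This contradicts Theorem 6.3(iii). □

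## 7 First-order analysis

The sharp interface optimality condition of [24, Thm. 6.11] is an integral identity on a set of finite perimeter. Theorem 5.1 allows us to obtain a classical equation. Shape derivatives for planar nonlinear magnetostatics were computed in [18].

**Assumption 7.1.** *In addition to (A1)–(A3), we assume:*

(A5) *$\nu_1\in C^2([0,\infty))$, the misfit is (1.2), and $\boldsymbol J\in L^p(\Omega)$, $\boldsymbol y_m\in L^p(D)$ for some $p>3$.*

For $u=\chi_E$, write $\boldsymbol B:=\boldsymbol B_u$, $\boldsymbol H:=\boldsymbol{\mathcal F}(u,\boldsymbol B)$ and $\mathcal A:=\nabla_\xi\boldsymbol{\mathcal F}(u,\boldsymbol B)$. The matrix field $\mathcal A$ is symmetric, bounded and uniformly positive. Let $\boldsymbol W:=\mathcal W(\chi_D(\boldsymbol y_u-\boldsymbol y_m))$, and define $\boldsymbol Q\in\boldsymbol X$ by

$$\boldsymbol K-\boldsymbol W\perp\boldsymbol X,\qquad\boldsymbol K:=\mathcal A\boldsymbol Q. \tag{7.1}$$

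Thus $\boldsymbol Q$ is the curl of the adjoint state in [24, (6.14)].

**Theorem 7.1.** *Let Assumption 7.1 hold, and let $\chi_E$ be an $r_0$-local minimiser of $J_0$. Then $\boldsymbol B$ and $\boldsymbol Q$ have locally Hölder continuous traces on $\Gamma\cap\Omega$ from each side. The surface $\Gamma\cap\Omega$ is locally of class $C^{2,\beta'}$ for some $\beta'>0$, and*
$$\alpha\kappa+\big(\nu_0-\nu_1(|\boldsymbol B^1|)\big)\,\boldsymbol B^1\cdot\boldsymbol Q^0=0\qquad\text{at every point of }\Gamma\cap\Omega. \tag{7.2}$$
*Here $\kappa=\operatorname{div}_\Gamma\boldsymbol n$. The superscripts $1$ and $0$ denote traces from the ferromagnetic and the nonmagnetic side, respectively.*

*Proof.* We work in a small ball centred on $\Gamma\cap\Omega$.

*Step 1: traces.* By (2.3), $\boldsymbol H_J$ and $\boldsymbol W$ are Hölder continuous. Locally $\boldsymbol H=\boldsymbol H_J+\nabla\psi$, and
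$$\operatorname{div}\boldsymbol{\mathcal F}(u,\cdot)^{-1}(\boldsymbol H_J+\nabla\psi)=0.$$
After flattening the $C^{1,\beta}$ surface $\Gamma$, Lemma A.1 applies. So $\boldsymbol B$ is Hölder continuous up to $\Gamma$ on each side, while $\boldsymbol B\cdot\boldsymbol n$ and $\boldsymbol H\times\boldsymbol n$ do not jump. By (A5), $\mathcal A$ is then Hölder continuous on each side. The same argument applied to (7.1) gives the corresponding statements for $\boldsymbol Q$, $\boldsymbol Q\cdot\boldsymbol n$ and $\boldsymbol K\times\boldsymbol n$.

*Step 2: domain variations.* Let $V$ be a smooth field with compact support in the ball. Set $T_t:=\mathrm{id}+tV$, $u_t:=u\circ T_t^{-1}$ and $N_t:=\mathrm DT_t/\det\mathrm DT_t$. For a field $\boldsymbol f$, let $T_t^*\boldsymbol f:=\mathrm DT_t^\top\boldsymbol f\circ T_t$. If $\boldsymbol f\in H^1$, then $\|T_t^*\boldsymbol f-\boldsymbol f\|_{L^2}\le C|t|\|\boldsymbol f\|_{H^1}$, and

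$$t^{-1}(T_t^*\boldsymbol f-\boldsymbol f)\to L_V\boldsymbol f:=\nabla(\boldsymbol f\cdot V)+\operatorname{curl}\boldsymbol f\times V\quad\text{in }L^2 .$$

The Piola transform $\boldsymbol f\mapsto N_t^{-1}\boldsymbol f\circ T_t$ maps $\boldsymbol X$ onto itself. Put $\tilde{\boldsymbol B}_t:=N_t^{-1}\boldsymbol B_{u_t}\circ T_t$. Then $(\boldsymbol f,\boldsymbol B_{u_t})=(T_t^*\boldsymbol f,\tilde{\boldsymbol B}_t)$, and (3.1) becomes

$$\mathrm DT_t^\top\boldsymbol{\mathcal F}(u,N_t\tilde{\boldsymbol B}_t)-T_t^*\boldsymbol H_J\perp\boldsymbol X. \tag{7.3}$$

Strong monotonicity gives $\|\tilde{\boldsymbol B}_t-\boldsymbol B\|_{L^2}\le C|t|$. Hence $|(\boldsymbol f,\boldsymbol B_{u_t}-\boldsymbol B)|\le C|t|\|\boldsymbol f\|_{H^1}$, and $\|\boldsymbol y_{u_t}-\boldsymbol y_u\|_{L^2}\le C|t|$ by (2.3). Using (7.1), we obtain

$$J_f(u_t)-J_f(u)=(\boldsymbol W,\boldsymbol B_{u_t}-\boldsymbol B)+O(t^2)=t(L_V\boldsymbol W,\boldsymbol B)+(\boldsymbol K,\tilde{\boldsymbol B}_t-\boldsymbol B)+o(t).$$

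Now test (7.3) with $\boldsymbol Q$ and expand. The Taylor remainder is $o(t)$ by dominated convergence, since $\nabla_\xi\boldsymbol{\mathcal F}$ is bounded and continuous and $\|N_t\tilde{\boldsymbol B}_t-\boldsymbol B\|_{L^2}\le C|t|$. Thus

$$(\boldsymbol K,\tilde{\boldsymbol B}_t-\boldsymbol B)=t\big[(L_V\boldsymbol H_J,\boldsymbol Q)-(\boldsymbol H,\mathrm DV\boldsymbol Q)-(\boldsymbol K,\mathrm DV\boldsymbol B)+(\boldsymbol K\cdot\boldsymbol B,\operatorname{div}V)\big]+o(t).$$

Gradients are orthogonal to $\boldsymbol B$ and $\boldsymbol Q$. Therefore

$$\frac d{dt}J_f(u_t)\Big|_{t=0}=\int_\Omega S:\mathrm DV+\boldsymbol b\cdot V\,dx, \tag{7.4}$$

where
$$S:=(\boldsymbol K\cdot\boldsymbol B)\mathbb I-\boldsymbol H\otimes\boldsymbol Q-\boldsymbol K\otimes\boldsymbol B,\qquad\boldsymbol b:=\boldsymbol B\times\operatorname{curl}\boldsymbol W+\boldsymbol Q\times\operatorname{curl}\boldsymbol H_J\in L^1 .$$

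*Step 3: the interface condition.* If $V$ vanishes near $\Gamma$, then $u_t=u$ for small $t$. So $\operatorname{div}S=\boldsymbol b$ away from $\Gamma$. By Step 1, the right-hand side of (7.4) equals $\int_\Gamma(S^1-S^0)\boldsymbol n\cdot V$.

Denote normal and tangential parts by subscripts $n$ and $\tau$. The continuity relations of Step 1 give

$$(S^1-S^0)\boldsymbol n=\big[\boldsymbol K_\tau\cdot(\boldsymbol B^1-\boldsymbol B^0)_\tau-Q_n(\boldsymbol H^1-\boldsymbol H^0)_n\big]\boldsymbol n.$$

By the constitutive law,
$$\nu_0(\boldsymbol B^1-\boldsymbol B^0)_\tau=\boldsymbol M(\boldsymbol B^1)_\tau,\qquad(\boldsymbol H^1-\boldsymbol H^0)_n=-\boldsymbol M(\boldsymbol B^1)_n,\qquad\boldsymbol K_\tau=\nu_0\boldsymbol Q^0_\tau.$$
So the bracket equals $\boldsymbol M(\boldsymbol B^1)\cdot\boldsymbol Q^0$. Local minimality now yields

$$\int_\Gamma\alpha\operatorname{div}_\Gamma V+\big(\boldsymbol M(\boldsymbol B^1)\cdot\boldsymbol Q^0\big)V\cdot\boldsymbol n\,d\mathcal H^2=0 .$$

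The $C^{1,\beta}$ graph describing $\Gamma$ is thus a weak solution of the prescribed mean curvature equation with Hölder continuous right-hand side. Difference quotients and Schauder theory [20] give $C^{2,\beta'}$ regularity, and (7.2) follows. □

## A A quasilinear transmission estimate

The proof below follows the tangential derivatives and the normal flux, as is done for linear laminates in [15].

**Lemma A.1.** *Let $\boldsymbol a(x,\cdot):\mathbb R^3\to\mathbb R^3$ be strongly monotone and Lipschitz, uniformly in $x\in B_1$, with $\boldsymbol a(\cdot,0)$ bounded. Suppose that, for some $\theta\in(0,1)$,*
$$|\boldsymbol a(x,\xi)-\boldsymbol a(x',\xi)|\le C|x-x'|^\theta(1+|\xi|)\qquad\text{whenever }x_3x_3'>0.$$
*Let $\psi\in H^1(B_1)$ solve $\operatorname{div}\boldsymbol a(x,\nabla\psi)=0$. Then $Y:=(\partial_1\psi,\partial_2\psi,a_3(x,\nabla\psi))$ is Hölder continuous in $B_{1/2}$, and $\nabla\psi$ is Hölder continuous on each half $B_{1/2}\cap\{\pm x_3>0\}$. The norms are bounded in terms of the structural constants and $\|\nabla\psi\|_{L^2}$.*

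*Proof.* By monotonicity in $\xi_3$, the map $\xi\mapsto(\xi_1,\xi_2,a_3(x,\xi))$ is uniformly bi-Lipschitz. On bounded sets, its inverse is Hölder continuous in $x$ on each side. So it suffices to treat $Y$.

In a ball $B_r\subset B_1$, freeze $x$ at one point on each side of $\{x_3=0\}$ that the ball meets. Call the resulting law $\bar{\boldsymbol a}$. Let $w$ solve $\operatorname{div}\bar{\boldsymbol a}(x,\nabla w)=0$ with $w-\psi\in H^1_0(B_r)$, and put $\bar Y:=(\partial_1w,\partial_2w,\bar a_3(x,\nabla w))$. Monotonicity gives

$$\int_{B_r}|Y-\bar Y|^2\le Cr^{2\theta}\int_{B_r}(1+|Y|^2). \tag{A.1}$$

By (2.4), the difference quotients of $w$ in the directions $x_1,x_2$ solve linear uniformly elliptic equations. De Giorgi's theorem and Caccioppoli's inequality give, for some $\sigma>0$, $i=1,2$, $\rho\le r/4$ and any constant $c$,

$$\rho^2\int_{B_\rho}|\nabla\partial_iw|^2\le C(\rho/r)^{3+2\sigma}\int_{B_r}|\partial_iw-c|^2 .$$

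The tangential derivatives of the flux $\bar{\boldsymbol a}(x,\nabla w)$ are bounded by $C\sum_{i\le2}|\nabla\partial_iw|$. By the equation, $\partial_3\bar a_3=-\partial_1\bar a_1-\partial_2\bar a_2$. Hence $|\nabla\bar Y|\le C\sum_{i\le2}|\nabla\partial_iw|$.

Write $\Xi(Y,\rho):=\min_c\int_{B_\rho}|Y-c|^2$. Poincaré's inequality yields $\Xi(\bar Y,\rho)\le C(\rho/r)^{3+2\sigma}\Xi(\bar Y,r)$. Summing the differences of the means over dyadic balls also gives $\int_{B_\rho}|\bar Y|^2\le C(\rho/r)^3\int_{B_r}|\bar Y|^2$. With (A.1), we obtain

$$\int_{B_\rho}|Y|^2\le C\big((\rho/r)^3+r^{2\theta}\big)\int_{B_r}|Y|^2+Cr^3,$$

$$\Xi(Y,\rho)\le C(\rho/r)^{3+2\sigma}\,\Xi(Y,r)+Cr^{2\theta}\int_{B_r}(1+|Y|^2).$$

For centres in $B_{3/4}$, the iteration lemma [19, Ch. III] applied to the first inequality gives $\int_{B_r}|Y|^2\le Cr^{3-\theta}$. Applied to the second, it then gives $\Xi(Y,\rho)\le C\rho^{3+\min\{\theta,\sigma\}}$. Campanato's criterion completes the proof. □
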